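# Estimation of the Hurst Function of a Multifractional Brownian Motion Hidden by an Unknown Borel Link and Unknown Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X(t)=\theta(t)B_{H(t)}(t)$, $t\in[0,1]$, where $B_{H(t)}(t)$ is a multifractional Brownian motion, $H$ and $\theta$ are Lipschitz, and $\theta$ does not vanish. One path is sampled on a dyadic grid through $\Phi(X(t),\varepsilon_t)$. The noise variables $\varepsilon_t$ are i.i.d. and independent of $X$, and $\Phi$ is an unknown Borel function. We prove that $H$ can be estimated consistently if and only if there is no interval on which the law of $\Phi(x,\varepsilon)$ is almost everywhere constant in $x$. A single sequence of estimators converges, uniformly in time and almost surely, for every such $\Phi$. The key is a rigidity theorem: on an interval where their Hurst functions differ everywhere, two such processes cannot have the same non-constant Borel image, however they are coupled. The estimators come from a minimax argument, and no rate of convergence is claimed.

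**Keywords:** multifractional process; pointwise Hölder exponent; identifiability; unknown link; scenery reconstruction

## 1 Introduction

In many models a fractional process drives the data without being observed. Stochastic volatility is the standard example. The roughness of the driver is the quantity of interest, but the data are a distorted and noisy image of the driver. We ask how much must be known about the distortion in order to recover the roughness.

We use the harmonizable multifractional Brownian motion (mBm) of Benassi et al. (1997),
$$
B_{H(t)}(t)=\int_{\mathbb R}\frac{e^{it\xi}-1}{|\xi|^{H(t)+1/2}}\,d\widetilde W(\xi),
$$
where $d\widetilde W$ is the Fourier transform of a real Brownian measure. For Lipschitz $H$, its pointwise Hölder exponent at $t_0$ is almost surely $H(t_0)$. For constant $H$ it is a fractional Brownian motion (fBm).

Estimation from a directly observed path is well developed; see Coeurjolly (2005), Bardet and Surgailis (2013) and Shen and Hsing (2020). Jin, Peng and Schellhorn (2015) studied the hidden model $\Phi(\theta(t)B_{H(t)}(t))$. Their wavelet estimator needs no knowledge of $\Phi$, provided that $\Phi\in C^2$ and $|\Phi'|$ is bounded above and below. Smooth links were also treated by Chan and Wood (2004), Peng and Zhao (2018) and Han and Schied (2025). Ordinal patterns handle strictly increasing links (Sinn and Keller 2008; Betken et al. 2019). Noise of a specified form was treated by Gloter and Hoffmann (2007), Rosenbaum (2008) and Chong et al. (2022).

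These methods rely on the link preserving either the local scaling or the order of the values. A general link preserves neither. A Weierstrass function changes the scaling exponent, and the indicator of a Borel set need not have one. It is therefore conceivable that a rough link applied to a smooth driver has the same output as another link applied to a rough driver.

We show that this cannot happen (Theorem 3.1). Under assumptions (A0)–(A1) below, we deduce that one sequence of estimators recovers $H$ through every Borel link, with or without noise, at every time near which the law of the data depends on the driver (Theorem 4.2). A weighted form of the consistency is uniform over all links (Theorem 4.1).

The problem is related to scenery reconstruction, where the law of the walk is known and the link is sought (Burdzy 1993; Benjamini and Kesten 1996; Matzinger and Popov 2007). Arbitrary sceneries cannot always be reconstructed (Lindenstrauss 1999), and our proof recovers neither the link nor the path. We borrow from that literature the idea that unusually fast crossings are informative; see Löwe et al. (2004).

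### 1.1 Statistical setting

We observe
$$
Y_{u,n}=\Phi\big(X(u2^{-n}),\varepsilon_{u,n}\big),\quad u=0,\dots,2^n,\qquad X(t)=\theta(t)B_{H(t)}(t),
$$
where $H$, $\theta$ and the Borel function $\Phi:\mathbb R\times[0,1]\to\mathbb R$ are unknown. This covers deterministic links, additive and multiplicative noise, rounding, censoring and count data.

We call $\Phi$ *blind* on an interval if the law of $\Phi(x,\varepsilon)$ is the same for almost every $x$ in it. A time $t$ is *visible* if $\Phi$ is not blind on $X(I)$ for any interval $I$ that is a neighborhood of $t$ in $[0,1]$. The visible times form a compact random set $\mathcal V$.

### 1.2 Methodology and technical assumptions

- **(A0)** The functions $H:[0,1]\to(0,1)$ and $\theta:[0,1]\to\mathbb R\setminus\{0\}$ are Lipschitz.
- **(A1)** For each $n$, the $\varepsilon_{u,n}$ are i.i.d., uniform on $[0,1]$ and independent of $X$.

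Any other noise law can be absorbed into $\Phi$. For an integer $L\ge2$, let $\Theta_L$ be the compact set of $L$-Lipschitz pairs $(H,\theta)$ with $1/L\le H\le1-1/L$ and $1/L\le|\theta|\le L$. Let $\mathbb G$ be the set of Borel functions $g:\mathbb R\to[0,1]$ modulo null sets. It is compact and metrizable in the weak-\* topology. We write $|J|$ for Lebesgue measure and $\bar g_J$ for the mean of $g$ on $J$.

To prove rigidity, suppose that two models with indices $\alpha_1<\alpha_2$ produce the same output.

**Step 1.** We assign to each local pattern a cost, essentially minus the logarithm of its probability. Long runs of the pattern force its costs in the two models to be comparable.

**Step 2.** Crossing a distance $\tau^\alpha$ at cost $m$ takes time $\tau m^{-1/(2\alpha)}$. The second model can therefore explain a fast crossing of the first only if its link passes from low to high values more abruptly.

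**Step 3.** Moving back and forth between the models sharpens this passage until it becomes a jump in the second model.

**Step 4.** The first model cannot imitate that jump, because its driver recrosses levels too often.

A minimax theorem then turns rigidity into estimators, in the manner of Kraft (1955).

## 2 Some preliminary results

We work on $I_0=[t_*,1]$, with $t_*>0$ and $(H,\theta)\in\Theta_L$. In Sections 2.1–2.4, the constants $c,C$ and those implied by $\asymp$ depend only on $L$ and $t_*$. Proofs not given here are in the appendix.

### 2.1 Local structure of $X$

Choose smooth, even, compactly supported functions with $\sum_{i\ge0}\chi_i^2=1$, such that $\chi_i=\chi(2^{-i}\cdot)$ for $i\ge1$ and $\chi$ vanishes near $0$. Replace $d\widetilde W$ by $\sum_i\chi_i\,d\widetilde W_i$, with independent Brownian measures $W_i$. This does not change the law of $X$. Put
$$
D_i(t,\alpha)=\int e^{it\xi}|\xi|^{-\alpha-1/2}\chi_i(\xi)\,d\widetilde W_i(\xi),\qquad U_\nu=\sum_{i>\nu}D_i .
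$$
Then $X(t)-\theta(t)U_0(t,H(t))$ has Lipschitz paths.

Let $\mathcal F_\nu$ be generated by $W_0,\dots,W_\nu$ and by the restrictions of all the $W_i$ to $[-t_*/2,t_*/2]$. Write $S_\nu=\mathbb E[X\mid\mathcal F_\nu]$. The residual $\widetilde X_\nu=X-S_\nu$ is independent of $\mathcal F_\nu$.

**Lemma 2.1.** *Let $\nu$ be large, $\ell=2^{-\nu}$, $s,t\in I_0$, and fix any $p>0$.*

*(a) $\widetilde X_\nu(t)=\theta(t)U_\nu(t,H(t))+e_\nu(t)$, where the supremum and the Lipschitz constant of $e_\nu:I_0\to L^2(\mathbb P)$ are $O(\ell^p)$.*

*(b) $|\mathrm{Cov}(\widetilde X_\nu(s),\widetilde X_\nu(t))|\le C_p\ell^{H(s)+H(t)}(1+|t-s|/\ell)^{-p}$.*

*(c) If $|t-s|\le\ell$, then $\mathrm{Var}\,\widetilde X_\nu(t)\asymp\ell^{2H(s)}$ and $\mathrm{Var}(\widetilde X_\nu(t)\mid\widetilde X_\nu(s))\ge c|t-s|^{2H(s)}$.*

*(d) Let $s,t$ be within $d\le1/\nu$ of $t_0\in I_0$, with $\ell^2\le|t-s|\le\ell$. Put $\alpha=H(t_0)$ and $e=\widetilde X_\nu-\theta(t_0)U_\nu(\cdot,\alpha)$. Then*
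$$\|e(t)\|_2\le C\nu(d+\ell)\ell^\alpha,\qquad \|e(t)-e(s)\|_2\le C\nu(d+\ell)|t-s|^\alpha.$$

Using (c) for close pairs and (b) for distant ones, each with a fixed $\nu$, we get $\mathrm{Var}(X(t)\mid X(s))\ge c|t-s|^2$ on $I_0$.

**Lemma 2.2.** *Let $V$ be a Gaussian process on a bounded interval, with $\mathrm{Var}(V(t)\mid V(s))\ge c|t-s|^2$. For $g\in\mathbb G$, let $g_\delta$ be its convolution with the $N(0,\delta^2)$ density. Then, uniformly in $g$,*
$$\mathbb E\Big|\int(g-g_\delta)(V(t))\,dt\Big|^2=O(\delta^{1/2}).$$
*For Riemann sums of mesh $2^{-n}$ the bound is $O(\delta^{1/2}+2^{-n})$. Consequently, if $g^i\to g$ in $\mathbb G$ and $V^i(t)\to V(t)$ in $L^2$ for each $t$, with a common $c$, then $\int g^i(V^i)\to\int g(V)$ in $L^2$.*

**Proof.** Comparing two normal laws in total variation gives
$$\big|\mathbb E[(g-g_\delta)(V(t))\mid V(s)]\big|\le\min(1,C\delta/|t-s|).$$
Expanding the square gives both bounds. For the last claim, the $g^i_\delta$ are equi-Lipschitz and converge pointwise to $g_\delta$. $\square$

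Put $\mathrm{occ}_I(J)=|\{t\in I:X(t)\in J\}|$.

**Lemma 2.3.** *Let $I\subset I_0$ be a compact interval. Let $J_i$ be deterministic Borel sets of positive measure with $\sup_{x\in J_i}|x-y|\to0$. Almost surely on $\{y\in X(I)\}$, we have $\limsup_i\mathrm{occ}_I(J_i)/|J_i|>0$.*

### 2.2 A stationary model with finite range

We use a standard finite-range decomposition of fBm. Fix a nonzero, nonnegative $\psi\in C_c^\infty(0,1)$ and a planar white noise $\mathcal W$. For $\alpha\in[1/L,1-1/L]$ and $a>0$, set
$$
G_a(t)=c_\alpha\int_0^a\!\!\int_{\mathbb R}u^{\alpha-1}\psi\Big(\frac{t-v}{u}\Big)\,\mathcal W(du,dv).
$$
The constant $c_\alpha$ is chosen so that $G_a-G_a(0)$ tends to a standard fBm as $a\to\infty$.

**(G1)** The process $G_a$ is stationary, and its restrictions to sets at distance at least $a$ are independent. The processes $G_a(a\,\cdot)$ and $a^\alpha G_1$ have the same law. For $a'>a$, the process $G_{a'}-G_a$ is smooth and independent of $G_a$. Its derivatives of orders $p,p'\in\{1,2,3\}$ at times $s,t$ have covariance $O((a+|t-s|)^{2\alpha-p-p'})$. All this is immediate from the formula.

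**(G2)** The spectral density of $G_1$ is a multiple of
$$|\xi|^{-2\alpha-1}\int_0^{|\xi|}v^{2\alpha}|\widehat\psi(v)|^2dv\asymp(1+|\xi|)^{-2\alpha-1}.$$
Hence $\mathrm{Var}(G_a(t)\mid G_a(s))\ge c\min(|t-s|,a)^{2\alpha}$, and the Cameron–Martin space of $G_1$ is the Sobolev space of order $\alpha+1/2$. For $a\ge1$, Borel $E\subset C[0,1]$ and $f\in C^2[0,1]$, the Cameron–Martin formula gives
$$
\mathbb P(G_a+f\in E)\le\mathbb P(G_a\in E)^{1/2}e^{C\|f\|_{C^2}^2},\qquad|\mathbb P(G_a+f\in E)-\mathbb P(G_a\in E)|\le C\|f\|_{C^2}.\tag{2.1}
$$

**(G3)** The small ball estimate for fBm and Anderson's inequality give
$$\mathbb P\Big(\sup_{[0,T]}|G_a-G_a(0)|\le\rho\Big)\ge c\exp(-CT\rho^{-1/\alpha}).$$
Shifting a symmetric set by a function of Cameron–Martin norm $z$ multiplies its probability by at least $e^{-z^2/2}$. See Li and Shao (2001) for these facts. Symmetric convex events are positively correlated under a centered Gaussian law (Royen 2014).

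**(G4)** On bounded intervals, $G_a$ has a jointly continuous local time $\mathcal L$. For every $\zeta<1-\alpha$, almost surely $\sup_y\mathcal L(y,Q)=O(|Q|^\zeta)$ uniformly over subintervals $Q$. For each fixed $Q$, almost surely $\mathcal L(y,Q)>0$ for almost every $y\in G_a(Q)$.

To see (G4), note that fBm is $G_a-G_a(0)$ plus an independent smooth process, so the two laws are equivalent. For fBm the first two assertions are classical (Geman and Horowitz 1980; Xiao 1997). The third follows from Lemma 2.3, Fubini's theorem, scaling and stationarity of increments.

### 2.3 Patterns and their costs

Let $g:\mathbb R\to\{0,1\}$ be Borel. For a large integer $j$, put
$$
h=2^{-j},\quad k=j^4,\quad M=e^{\sqrt j},\quad\Lambda=e^{j^{2/3}},\quad\nu=j-\lceil j^{3/4}\rceil .
$$
A *window* is a dyadic interval $I$ of length $2^{-\lceil j^{3/4}\rceil}$ with $I+[0,Mh]\subset I_0$. With $t_I$ its left endpoint, we use the following local quantities.

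- The index is $\alpha=H(t_I)$. The processes $G_a$ are taken with this index.
- The spatial unit $\kappa\asymp h^\alpha$ is the standard deviation of $\theta(t_I)B_\alpha(h)$.
- The standard deviation of $\theta(t_I)U_\nu(t,\alpha)$ is $\kappa\sigma$, so that $\sigma\asymp2^{\alpha j^{3/4}}$.
- The coarse position is $x_t=S_\nu(t)/\kappa$.

A *pattern* of integer length $\lambda$ is a set $\mathcal A\subset\{0,1\}^{k\lambda}$. A path $f$ *shows* $\mathcal A$ if $\big(g(\kappa f(u/k))\big)_{0\le u<k\lambda}\in\mathcal A$. Define
$$
F(\mathcal A)=\frac1h\int_I\mathbf 1\{\kappa^{-1}X(t+h\,\cdot)\text{ shows }\mathcal A\}\,dt,\qquad\bar F(\mathcal A)=\frac1h\int_I\pi_{\mathcal A}(x_t)\,dt.
$$
Here $\pi_{\mathcal A}(x)=\mathbb P(x+\sigma\mathsf N+G_\Lambda\text{ shows }\mathcal A)$, with $\mathsf N$ an independent standard normal variable. The count $F$ depends only on the output $g(X)$.

**Lemma 2.4.** *Let $\beta>0$, and let $\mathcal P_j$ be deterministic families of $2^{o(j)}$ patterns of length at most $M$. Almost surely, for all large $j$, all windows and all $\mathcal A\in\mathcal P_j$,*
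$$F(\mathcal A)\le4\bar F(\mathcal A)+2^{\beta j},\qquad\bar F(\mathcal A)\le4F(\mathcal A)+2^{\beta j}.\tag{2.2}$$

The *cost* at $x$ of a pattern of length $\lambda$, and the *weight* of a set $U\subset\mathbb R$, are
$$
c_{\mathcal A}(x)=1-\log\mathbb P(x+G_\lambda\text{ shows }\mathcal A),\qquad w(U)=\frac1h\int_Ie^{-\mathrm{dist}(x_t,U)^2/(2\sigma^2)}dt.
$$
In particular $w(\emptyset)=0$. Separating the cases $d\le j\sigma$ and $d>j\sigma$ gives
$$e^{-(d-j\Lambda)_+^2/(2\sigma^2)}\le2e^{-d^2/(2\sigma^2)}+h.\tag{2.3}$$
Hence $w(U)\le2w(U')+1$ whenever every point of $U$ is within $j\Lambda$ of $U'$.

For $N=2^p\le j$, let $\mathcal T=\{\sum_{l=1}^pb_l2^{Ll}:b_l\in\{0,1\}\}$. The *run* $\mathcal A^{(N)}$ requires $f(\lambda t+\cdot)$ to show $\mathcal A$ for every $t\in\mathcal T$. Its length is at most $M$ if $\lambda\le e^{j^{1/3}}$. This sparse arrangement suppresses long-range dependence while keeping returns to one level cheap.

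**Lemma 2.5.** *Let $\lambda\le e^{j^{1/3}}$, $\mu\ge1$ and $U=\{c_{\mathcal A}\le\mu\}$. For large $j$,*
$$\bar F(\mathcal A^{(N)})\ge2^{-3j^{3/4}}e^{-CN\mu}(w(U)-1).$$
*If $\mu\ge C$, then also $\bar F(\mathcal A^{(N)})\le2w(U)+2+2h^{-1}e^{-cN\mu}$.*

**Proposition 2.1.** *Consider two models with the same counts $F$ in a window, and mark the quantities of the second by primes. Let $\mathcal A$ have length at most $e^{j^{1/3}}$, and suppose that (2.2) holds in both models for all runs of $\mathcal A$. Let $j^{-1/8}\le\epsilon\le\beta<1$, $1\le\mu\le j^{1/2}$ and $\gamma\ge3\beta$. For large $j$,*
$$
w\{c_{\mathcal A}\le\mu\}\ge2^{\gamma j}\quad\Longrightarrow\quad w'\{c'_{\mathcal A}\le C\mu/\epsilon\}\ge2^{(\gamma-\epsilon)j}.
$$

**Proof.** Let $N$ be the largest power of two with $CN\mu\le\epsilon j/8$. The lower bound of Lemma 2.5 and two uses of (2.2) give $\bar F'(\mathcal A^{(N)})\ge2^{(\gamma-\epsilon/2)j}$. Apply the upper bound in the second model with threshold $C'\mu/\epsilon$. For $C'$ large, its last term is at most $1$. $\square$

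### 2.4 Transitions

The local means of $g$ may vary only slightly, so we first amplify their variations. Given a threshold $v\in\{0,\dots,k\}$, define the *marks* of a path $f$, and their mean, by
$$
Z_i(f)=\mathbf 1\Big\{\sum_{u=0}^{k-1}g(\kappa f(i+u/k))>v\Big\},\qquad q(x)=\mathbb EZ_0(x+G_a).
$$
From now on $a=\lceil\exp((\log j)^{5/4})\rceil$.

**Lemma 2.6.** *Let $\lambda\le M$, and let $Q\subset[0,\lambda)$ be a half-open interval with integer endpoints and $|Q|\ge a^3$. For large $j$ and every $x$, with probability at least $1-e^{-j}$,*
$$\Big|\sum_{i\in Q}Z_i(x+G_\lambda)-\int_Qq(x+G_\lambda(t))\,dt\Big|\le|Q|/j.$$

Call $x$ an *$(s,\tau,\eta)$-transition* if $[x-\tau^\alpha,x+\tau^\alpha]$ contains two intervals $J_0,J_1$ of the same length, at least $s^\alpha$, with
$$\bar q_{J_0}+1-\bar q_{J_1}\le\eta.$$
For integers $T,r\ge1$, the *step pattern* $\Pi(T,r,\eta)$ has length $\lambda=2T+r$ and requires
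$$\sum_{0\le i<T}Z_i+\sum_{T+r\le i<\lambda}(1-Z_i)\le\eta T.$$

**Lemma 2.7.** *Let $j$ be large, $T\ge a^3$, $\lambda\le e^{j^{1/3}}$ and $0<\epsilon\le1/10$.*

*(a) Let $x$ be an $(s,\tau,\eta)$-transition with $s\le T$, and suppose that*
$$\mu:=C\big(\epsilon^{-L}T/s+(\tau/r)^{2\alpha}+\log(\lambda/s)\big)\le j^{3/4}.$$
*Then $\Pi(T,r,(1+5\epsilon)\eta+2/j)$ costs at most $\mu$ at some point within $\tau^\alpha$ of $x$.*

*(b) If $T\le r$ and $\Pi(T,r,\eta)$ costs at most $\mu\le j^{3/4}$ at $x$, then $x$ is a transition with parameters*
$$\big(c\epsilon^{L+2}T/\mu,\ \ C\mu^{1/(2\alpha)}r,\ \ (1+5\epsilon)(\eta+2/j)\big).$$

The next lemma supplies a first transition.

**Lemma 2.8.** *Let $Q$ be a compact interval in the interior of $I_0$. Almost surely, if $g(X)$ is not a.e. constant on $Q$, the following holds for infinitely many $j$. There are a window meeting $Q$, a threshold $v$, and $s\le\tau$ with*
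$$\log s\asymp(\log j)^{3/2},\qquad\log\tau\le C(\log j)^2,$$
*such that the $(s,\tau,C/\sqrt{\log j})$-transitions have weight at least $2^{j/(2L)}$.*

### 2.5 Jumps

Fix $\bar\alpha_1<\bar\alpha_2$ and $\zeta\in(1-\bar\alpha_2,1-\bar\alpha_1)$. In this subsection $q$ is any element of $\mathbb G$. It has a *$(\rho,\delta)$-jump* at $z$ if, for one choice of sign,
$$\int_{-\rho}^\rho|q(z\pm u)-\mathbf 1_{u>0}|\,du<\delta.$$

**Lemma 2.9.** *For each $C_1>0$ there is $\rho>0$ such that, for each $\delta>0$, there are an integer $m$ and $\eta>0$ with the following property. Put $P=\lfloor m^{1/(2\bar\alpha_1)}\rfloor$ and $\lambda=2m+1/P$. If $|\alpha-\bar\alpha_2|\le\eta$ and*
$$\mathbb P\Big(\int_0^mq(G_\lambda)+\int_{\lambda-m}^\lambda(1-q(G_\lambda))\le\eta\Big)\ge e^{-C_1m},$$
*then $q$ has a $(\rho,\delta)$-jump in $[-m^2,m^2]$.*

Let $K$ be a multiple of $4$. Cut the domain of a $[0,1]$-valued function into $K$ equal blocks. The function *satisfies $\Sigma(K,\epsilon)$* if three conditions hold:

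- its first $K/4$ block means are at most $\epsilon$;
- its last $K/4$ block means are at least $1-\epsilon$;
- at most $K^\zeta$ block means lie in $(\epsilon,1-\epsilon)$.

**Lemma 2.10.** *Consider $G_1$ on $[0,1]$.*

*(a) For each $\rho>0$ there is $p>0$ such that, for all large $K$ and all $\epsilon>0$, some $\delta>0$ has the following property. If $|\alpha-\bar\alpha_2|\le\delta$ and $q$ has a $(\rho,\delta)$-jump at $z$, then $q(z+G_1)$ satisfies $\Sigma(K,\epsilon)$ with probability at least $p$.*

*(b) For each $p'>0$ and all large $K$, some $\epsilon>0$ has the following property. If $|\alpha-\bar\alpha_1|\le\epsilon$, then for every $q\in\mathbb G$, the function $q(G_1)$ satisfies $\Sigma(K,\epsilon)$ with probability less than $p'$.*

## 3 Identification of $H$ when $\{g(X(t))\}_{t\in I}$ is observed

A *hidden model* consists of a possibly random triple $(H,\theta,g)$, with $(H,\theta)$ satisfying (A0) and $g\in\mathbb G$, together with a driving noise independent of that triple. We evaluate $g$ through the jointly Borel representative $\limsup_i i\int_x^{x+1/i}g$.

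**Theorem 3.1.** *Let two hidden models be defined on one probability space, with arbitrary dependence between them. Let $I'\subset[0,1]$ be a compact interval. Almost surely, if $g(X)=g'(X')$ a.e. on $I'$ and this function is not a.e. constant, then $H(t)=H'(t)$ for some $t\in I'$.*

For constant indices $H\ne H'$, it follows that the laws of $g(B_H)$ and $g'(B_{H'})$ are mutually singular outside the constant paths. This remains true after mixing over $g$ and $g'$.

**Proof.** *Reduction.* Suppose that the outputs agree, are not constant, and that $H\ne H'$ throughout $I'$. For some rational $u$ the same holds for $\mathbf 1\{g>u\}$ and $\mathbf 1\{g'>u\}$, so we take the links binary. Choose $L$ valid for both models and put $\beta=1/(20L)$. Choose a rational compact interval $Q$ in the interior of $I'$ on which the output is not constant, and a rational $t_*\in(0,\min Q)$.

Consider all step patterns, and all patterns requiring the marks to satisfy a condition $\Sigma$, of length at most $e^{j^{1/3}}$. Let $\mathcal P_j$ consist of their runs. Each run is specified by a bounded number of integers not exceeding $M$, so $\#\mathcal P_j=2^{o(j)}$.

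Enlarge the space so that each model has the representation of Section 2.1. Conditioning on a model's own triple, we apply Lemmas 2.4 and 2.8 to that model, for all the countably many choices above. The selections made in the proof of Lemma 2.8 can be taken Borel in $g$. The rest of the argument is deterministic.

Take the integers $j$, the windows and the thresholds that Lemma 2.8 provides for the model with the smaller Hurst function. Call it model 1. Along a subsequence, the two indices $\alpha_1,\alpha_2$ of the window converge to limits $\bar\alpha_1<\bar\alpha_2$. Thus
$$\Delta=\frac1{2\alpha_1}-\frac1{2\alpha_2}$$
is bounded away from zero. The counts $F$ agree, so Proposition 2.1 applies in both directions.

Say that a model *has $(s,\tau,\eta;\gamma)$* if its $(s,\tau,\eta)$-transitions have weight at least $2^{\gamma j}$. Initially model 1 has $(s,\tau,C/\sqrt{\log j};10\beta)$.

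*One transfer.* Let $R_*$ be a large constant. For $R_*\le R\le e^{(\log j)^3}$, put
$$\epsilon=(\log R)^{-2},\qquad m_R=\min(R^{1/(8L)},j^{1/4}).$$
Suppose that the model of index $\alpha$ has $(s,\tau,\eta;\gamma)$, where $a^4\le s\le e^{(\log j)^2}$, $R^{1/2}\le\tau/s\le R^2$ and $\gamma\ge4\beta$. We claim that for $1\le m\le m_R$ the other model, of index $\alpha'$, has
$$
\Big(\epsilon^Cs,\ \ \epsilon^{-C}m^{\frac1{2\alpha'}-\frac1{2\alpha}}\tau,\ \ (1+C\epsilon)\eta+C/j;\ \ \gamma-2\epsilon\Big).\tag{3.1}
$$

Take $T=\lceil ms\rceil$ and $r=\lceil\tau m^{-1/(2\alpha)}\rceil$. Since $m^{1+L/2}\le R^{1/8}$, we have $T\le r$. By Lemma 2.7(a) and (2.3), the corresponding step pattern costs at most $C\epsilon^{-L}m\le j^{1/2}$ on a set of weight at least $2^{(\gamma-\epsilon)j}$. By Proposition 2.1, it costs at most $C\epsilon^{-L-1}m$ in the other model, on a set of weight at least $2^{(\gamma-2\epsilon)j}$. Lemma 2.7(b) now gives (3.1).

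*The descent.* As long as the ratio $R=\tau/s$ in model 1 exceeds $R_*$, transfer to model 2 with $m=m_R$ and back with $m=m_R^{1/2}$. The intermediate ratio lies in $[R^{1/2},R^2]$. For $R_*$ and $j$ large, the new ratio is
$$R\,\epsilon^{-4C}m_R^{-\Delta/2}\le R\,m_R^{-\Delta/4}.$$

While $m_R=j^{1/4}$, each round lowers $\log R$ by a fixed multiple of $\log j$. Afterwards $\log R$ decreases geometrically. There are therefore $O(\log j)$ rounds. Each lowers $\log s$ by $O(\log\log j)$, so $\log s\asymp(\log j)^{3/2}$ throughout.

Each round lowers $\log R$ by at least $1$, so the values of $\epsilon$ sum to $O(1/\log R_*)$. Fix $R_*$ so large that the total loss in $\gamma$ is at most $\beta$. At the end, model 1 has
$$(s,R_*s,\eta_j;9\beta),\qquad\eta_j\to0.\tag{3.2}$$

*The contradiction.* The constants are chosen in the order $C_1,\rho,p,p',K,\epsilon,\delta,m$, and then $j\to\infty$. With $P$ as in Lemma 2.9, decrease $s$ to the nearest multiple of $KP$. This at most doubles the ratio in (3.2).

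Apply Lemma 2.7(a), with its parameter $\epsilon$ equal to $1/10$, to $T=ms$ and $r=s/P$. Since $P^{2\alpha_1}\le2m$ for large $j$, a pattern $\Pi(ms,s/P,o(1))$ costs $O(m)$ in model 1 near each transition. By Proposition 2.1 with loss $\beta$, it costs at most $C_1m$ in model 2 on a set of weight at least $2^{7\beta j}$. The constant $C_1$ does not depend on $m$.

For $x$ in this set, Lemma 2.6 and scaling show that $q(x+s^{\alpha_2}\cdot)$ satisfies the hypothesis of Lemma 2.9. It therefore has a $(\rho,\delta)$-jump in $[-m^2,m^2]$.

Let $\mathcal A$ be the pattern of length $s$ requiring the marks to satisfy $\Sigma(K,\epsilon/2)$. By Lemma 2.10(a) with $\epsilon/4$, and Lemma 2.6, its cost at these jumps is at most $2+\log(1/p)$. By (2.3), the jumps have weight at least $2^{6\beta j}$.

Proposition 2.1 gives a point $x$ at which $\mathcal A$ costs at most $C_2=C(2+\log(1/p))/\beta$ in model 1. Put $p'=e^{-C_2}$. By Lemma 2.6, the function $q(x+s^{\alpha_1}G_1)$ of model 1 satisfies $\Sigma(K,\epsilon)$ with probability at least $p'$. With $K$ and $\epsilon$ chosen by Lemma 2.10(b), this is impossible. $\square$

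## 4 Identification of $H$ when $\{Y_{u,n}\}_{u=0,\dots,2^n}$ are observed

### 4.1 Estimation on an interval, uniformly in the link

Fix $I=[t_1,t_2]\subset(0,1]$ and $z\in\mathbb R$. Put $g_z(x)=\mathbb P(\Phi(x,\varepsilon)\le z)$ and
$$
\Gamma(t)=\int_{t_1}^tg_z(X(u))\,du,\qquad\Gamma_n(t)=\int_{t_1}^t\mathbf 1\{Y_{\lceil2^nu\rceil,n}\le z\}\,du .
$$
Both belong to the compact set $\mathbb L$ of $1$-Lipschitz functions on $I$ that vanish at $t_1$. Let $\omega(\Gamma)$ be the uniform distance between $\Gamma$ and its chord. It measures the strength of the signal, and vanishes exactly when $g_z(X)$ is a.e. constant on $I$.

**Theorem 4.1.** *Assume (A1). For each $L$ and $I$ there are continuous maps $T_n:\mathbb L\to[0,1]$ such that*
$$
\sup_{(H,\theta)\in\Theta_L}\ \sup_{\Phi,\,z}\ \mathbb E\Big[\omega(\Gamma)\,\mathrm{dist}\big(T_n(\Gamma_n),H(I)\big)\Big]\longrightarrow0 .
$$

**Proof.** We first show that, uniformly in the parameters,
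$$\mathbb E\|\Gamma_n-\Gamma\|_\infty\le C2^{-cn}.\tag{4.1}$$
At a fixed $t$, replacing the indicators by their conditional means changes $\Gamma_n(t)$ by $O(2^{-n/2})$ in $L^2$. Next smooth $g_z$ by Lemma 2.2, with $\delta=2^{-n/(2L)}$, in both the sum and the integral. The smoothed function is $C/\delta$-Lipschitz, and $\mathbb E|X(t)-X(s)|\le C|t-s|^{1/L}$. This proves the bound at each $t$. A grid of $2^{c'n}$ points, with $c'$ small, extends it to the supremum.

For continuous $T:\mathbb L\to[0,1]$ and $(H,\theta,g)\in\Theta_L\times\mathbb G$, define $\Gamma$ from $g$ and put
$$\mathcal R(T;H,\theta,g)=\mathbb E\big[\omega(\Gamma)\,\mathrm{dist}(T(\Gamma),H(I))\big].$$
This is convex in $T$, and continuous in $(H,\theta,g)$ by Lemma 2.2. The priors $\pi$ on $\Theta_L\times\mathbb G$ form a compact convex set. The minimax theorem of Fan (1953) gives
$$\inf_T\sup_{H,\theta,g}\mathcal R=\sup_\pi\inf_T\int\mathcal R\,d\pi.$$

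Fix $\pi$. Draw two copies of the resulting hidden model with the same $\Gamma$, conditionally independent given $\Gamma$. By Theorem 3.1, $\min_IH\le\max_IH'$ almost surely on $\{\omega(\Gamma)>0\}$. On that event, the conditional essential supremum of $\min_IH$ given $\Gamma$ therefore lies in $H(I)$ almost surely. This measurable function of $\Gamma$ has zero Bayes risk, and continuous functions approximate it in $L^1$. Hence
$$\inf_T\ \sup_{\Theta_L\times\mathbb G}\mathcal R=0.\tag{4.2}$$
Each $T$ is uniformly continuous. By (4.1), it suffices to move slowly enough along a minimizing sequence. $\square$

### 4.2 Estimation of the whole Hurst function

**Theorem 4.2.** *(a) There are estimators $\widehat H_n(\cdot)$, depending only on the data, such that under (A0)–(A1), for every Borel $\Phi$,*
$$\sup_{t\in\mathcal V}|\widehat H_n(t)-H(t)|\xrightarrow{a.s.}0 .$$
*If $\Phi$ is blind on no open interval, then $\mathcal V=[0,1]$ almost surely.*

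*(b) Suppose that $\Phi$ is blind on some open interval, and let $t_0\in(0,1)$. Then no estimator of $H(t_0)$ is consistent for all Lipschitz $H$, even when $\Phi$ and $\theta$ are known.*

**Proof.** (a) Enumerate as $(I_i,z_i)$ the pairs formed by a rational compact interval in $(0,1]$ and a rational number. Write $\Gamma^i,\Gamma^i_n$ for the associated functions. For $i\le m$, use (4.2) to choose $T_{i,m}$ with risk at most $2^{-m}$ on $\Theta_m\times\mathbb G$. By the Borel–Cantelli lemma, almost surely for all large $m$ and all $i\le m$,
$$\omega(\Gamma^i)\,\mathrm{dist}(T_{i,m}(\Gamma^i),H(I_i))\le m^{-2}.$$

Let $m=m(n)\le n/4$ tend to infinity so slowly that two conditions hold.

- Each $T_{i,m}$ with $i\le m$ changes by at most $1/m$ when its argument changes by at most $1/n$.
- Uniformly over $\Theta_m$ and $\Phi$, we have $\sum_{i\le m}\mathbb P(\|\Gamma^i_n-\Gamma^i\|_\infty>1/n)\le n^{-2}$.

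Among the $i\le m$ with $\omega(\Gamma^i_n)\ge1/m$, take the first that minimizes $d_i(t)=\max_{u\in I_i}|u-t|$. Set
$$\widehat H_n(t)=T_{i,m}(\Gamma^i_n),$$
or $\widehat H_n(t)=1/2$ if there is no such $i$. Almost surely, for large $n$, every eligible $i$ has $\omega(\Gamma^i)\ge1/(2m)$. The error is then at most $3/m+Ld_i(t)$.

Every $i$ with $\omega(\Gamma^i)>0$ is eventually eligible. As $\mathcal V$ is compact, it remains to find such an $I_i$ in each neighborhood of each visible time.

Such a neighborhood contains a rational compact interval $I\subset(0,1]$ for which some $g_z$, with $z$ rational, is not a.e. constant on $X(I)$. So there are a rational open interval $J\subset X(I)$ and a rational $u$ such that $J\cap\{g_z>u\}$ and $J\cap\{g_z<u\}$ both have positive measure. There are countably many sets of this form. Apply Lemma 2.3 at a density point of each. It shows that $X$ spends positive time in both sets during $I$, so $\omega(\Gamma)>0$.

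The last assertion of (a) holds because $X$ is almost surely constant on no interval.

(b) Let $\Phi$ be blind on the open interval $J$, and fix $H$. For a small compact neighborhood $I\subset(0,1)$ of $t_0$, we have $\mathbb P(X(I)\subset J)>0$. Obtain $H'$ by adding to $H$ a small Lipschitz bump supported in $I$ and positive at $t_0$. Drive $X'$ by the same noise as $X$.

Then $X'=X$ outside $I$. If the bump is small enough, then with probability $p>0$ both paths stay in $J$ during $I$. On this event the conditional laws of the data agree. The total variation distance between the two laws of the data is thus at most $1-p$ for every $n$, which excludes consistency. $\square$

## 5 An application to statistical inference: stochastic volatility

Let a log-price be given by $\Xi(t)=\int_0^t\Psi(X(u))\,dW'(u)$, where $W'$ is a Brownian motion for a filtration to which $X$ is adapted.

**Proposition 5.1.** *There are estimators based only on $\{\Xi(u2^{-n})\}_{u=0,\dots,2^n}$ with the following property. If (A0) holds and the Borel function $\Psi:\mathbb R\to[0,1]$ is a.e. constant on no open interval, then they converge to $H$ uniformly on $[0,1]$, almost surely.*

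**Proof.** Define $\Gamma$ from $g=\Psi^2$. By the Doob and Burkholder inequalities, the cumulative realized variance on $I$ differs from $\Gamma$ by $O(2^{-n/2})$ in expected supremum norm. Let $\Gamma_n$ be the point closest to it in a finite $2^{-n}$-net of $\mathbb L$. Then (4.1) holds. This is the only property of the data used in the proof of Theorem 4.2(a). $\square$

## 6 Comparison to Jin, Peng and Schellhorn (2015)

1. Their link is $C^2$, strictly monotone and noise-free. Theorem 4.2 allows noise and replaces these conditions by a necessary and sufficient one. It covers the non-monotone links $\sin(4x)$ and $x\sin^2(4x)$ of their simulations, as well as links that are nowhere continuous.
2. Theorem 4.1 is uniform over all links. The link may therefore depend on $n$ and oscillate at every scale that the grid resolves.
3. They take $H,\theta\in C^2$ and let $\theta$ vanish on a null set. We need only Lipschitz functions, but exclude zeros of $\theta$. The time-dependent links of Peng and Zhao (2018) are not covered.
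4. Their estimator is explicit, and they give rates and a central limit theorem. Ours is defined through the convex problem (4.2). We obtain no rate for it and do not propose it as a numerical method.

## 7 Appendix

### 7.1 Proof of Lemma 2.1

The variable $D_i(t,\alpha)$ is the integral against $W_i$ of $2^{i(1/2-\alpha)}f_\alpha(2^i(\cdot+t))$, where $f_\alpha$ is a Schwartz function depending smoothly on $\alpha$. The error $e_\nu$ comes from two sources, for $i>\nu$: the parts of the kernels of $D_i(t,\cdot)$ inside $[-t_*/2,t_*/2]$, and the parts of the kernels of $D_i(0,\cdot)$ outside it. These parts and their first derivatives in $(t,\alpha)$ have norm $O(2^{-ip})$. This proves (a).

The covariance of $U_0(s,\alpha)$ and $U_0(t,\alpha')$ is a multiple of the Fourier transform of $(1-\chi_0^2)|\xi|^{-\alpha-\alpha'-1}$. All derivatives of this function are integrable. Scaling gives (b) and the first half of (c).

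For $|t-s|\le\ell$, the spectral representation gives
$$
\|\partial_\alpha U_\nu(t,\alpha)\|_2\le C\nu\ell^\alpha,\qquad\|\partial_\alpha(U_\nu(t,\alpha)-U_\nu(s,\alpha))\|_2\le C|t-s|^\alpha\log\frac1{|t-s|}.
$$
Together with (a), these bounds prove (d).

The first bound also shows that $\widetilde X_\nu(t)-\widetilde X_\nu(s)$ equals the increment of $\theta(s)U_\nu(\cdot,H(s))$ up to a relative $L^2$ error $O(\nu\ell)$. For that stationary process, the correlation between the increment and the value at $s$ is bounded away from $\pm1$. This completes (c). $\square$

### 7.2 Proof of Lemma 2.3

Let $M_i(t)$ be the supremum of $2^{i\alpha}(|D_i|+2^{-i}|\nabla D_i|)(u,\alpha)$. It is taken over $\alpha\in[1/L,1-1/L]$ and over $u$ within $2^{1-i}$ of the dyadic interval of length $2^{-i}$ containing $t$. These variables are independent in $i$. By scaling and Gaussian concentration, $\mathbb Ee^{M_i(t)}\le C$. A union bound shows that, almost surely, $\sum_{i\le\nu}M_i(t)\le C\nu$ for all $t$ and all large $\nu$.

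Use the gradient bound for $i\le\nu$ and the supremum bound for $i>\nu$. Lemma 2.1(a) makes $e_\nu$ uniformly negligible almost surely. For $|u-t|\le2^{1-\nu}$ we obtain
$$|S_\nu(u)-X(t)|\le C2^{-\nu H(t)}\Big(\sum_{i\ge1}2^{-|i-\nu|/L}M_i(t)+o(1)\Big).$$
The Cesàro means in $\nu$ of the bracket are eventually bounded by a deterministic constant.

Let $E_\nu\in\mathcal F_\nu$ be the event that $|S_\nu-y|\le C'2^{-\nu H(t_Q)}$ on some dyadic interval $Q\subset I$ of length $2^{-\nu}$, with left endpoint $t_Q$. By the preceding bound, for a suitable $C'$, the events $E_\nu$ occur infinitely often whenever $y\in X(I)$.

Condition on $\mathcal F_\nu$ and work on $E_\nu$. Put $\ell=2^{-\nu}$ and $\alpha=H(t_Q)$. By Lemma 2.1(c), for large $i$, the variable $\mathrm{occ}_Q(J_i)$ has mean at least $c|J_i|\ell^{1-\alpha}$ and second moment at most $C|J_i|^2\ell^{2-2\alpha}$. The Paley–Zygmund inequality and Fatou's lemma give
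$$\mathbb P\big(\limsup_i\mathrm{occ}_I(J_i)/|J_i|>0\mid\mathcal F_\nu\big)\ge c\quad\text{on }E_\nu.$$
Lévy's zero–one law finishes the proof. $\square$

### 7.3 Proof of Lemma 2.4

Describe the samples of $\widetilde X_\nu(t+h\,\cdot)/\kappa$ by the first value divided by $\sigma$ and the successive increments multiplied by $k^\alpha$. Do the same for $\sigma\mathsf N+G_\Lambda$. We compare both vectors with a third, formed by a standard normal variable and an independent fractional Gaussian noise.

All entries of the three covariance matrices agree up to $O(\Lambda^{-c})$. For $G_\Lambda$ this follows from (G1). For $\widetilde X_\nu$, first freeze the parameters by Lemma 2.1(d). The missing low frequencies then contribute $O((2^\nu h)^{1-\alpha})$ to a normalized increment. By stationarity, the covariance of such an increment with the first coordinate is $O(kM^2/\sigma)$.

The spectral density of fractional Gaussian noise is at least $c|\xi|$ on $[-\pi,\pi]$. The least eigenvalue of the third matrix is thus at least $c/(kM)$. Since $\Lambda$ exceeds every power of $M$, the ratios of the three densities tend to $1$ uniformly on the set where all coordinates are at most $j$ in modulus. The complement has probability at most $h^2$. Therefore $\mu=\mathbb E[F\mid\mathcal F_\nu]$ satisfies
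$$\bar F/2-1\le\mu\le2\bar F+1.$$

If $|t-t'|\ge h2^{\beta j/2}$, Lemma 2.1(b) makes the cross-covariances of the vectors at $t$ and $t'$ smaller than any power of $h$. Their joint law is then within $O(h^2)$ of the product law in total variation. Hence $\mathrm{Var}(F\mid\mathcal F_\nu)\le2^{1+\beta j/2}\mu+O(1)$, and
$$\mathbb P\big(|F-\mu|>\mu/2+2^{\beta j}/8\big)=O(2^{-\beta j/2}).$$
There are $2^{o(j)}$ windows and patterns, so the Borel–Cantelli lemma applies. $\square$

### 7.4 Proof of Lemma 2.5

Put $V=\lambda^{-\alpha}(G_\Lambda-G_\lambda)(\lambda\,\cdot)$ and
$$E_t=\int_t^{t+1}\big(|V'|^2+|V''|^2+|V'''|^2\big).$$
Then $\|V-V(t)\|^2_{C^2[t,t+1]}\le CE_t$.

The sum $E=\sum_{t\in\mathcal T}E_t$ is the squared norm of a Gaussian vector. By (G1), its covariance has trace at most $CN$. By Schur's test, its operator norm is at most $C\sum_{l\ge0}2^l2^{-Ll(2-2\alpha)}\le C$. Hence $\mathbb Ee^{cE}\le e^N$. Given $\mathsf N$ and $V$, the $N$ blocks of the run are independent.

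*Lower bound.* Define the parent of a nonzero $t\in\mathcal T$ by deleting its lowest nonzero digit, at position $l$ say. There are $N2^{-l}$ points with a given $l$. Impose
$$E\le CN,\qquad|V(0)|\le1,\qquad|V(t)-V(\text{parent of }t)|\le2^{-l}\quad\text{for all }t\ne0.$$
Each of the last conditions has probability at least $e^{-Cl}$. By positive correlation, the whole event has probability at least $\Lambda^{-1}e^{-CN}$. On it, $|V|\le2$ on $\mathcal T$.

Fix $u\in I$ and put $d=\mathrm{dist}(x_u,U)$. Choose $x\in U$ with $|x-x_u|\le d+1$. By (2.3), the event $|x_u+\sigma\mathsf N-x|\le1$ has probability at least $c\sigma^{-1}(e^{-d^2/(2\sigma^2)}-h)$. On both events, (2.1) applied to the opposite shift shows that block $t$ shows $\mathcal A$ with probability at least $e^{-2\mu-C(1+E_t)}$. Multiply over the blocks and integrate over $u$.

*Upper bound.* Except with probability $h$, we have $\lambda^\alpha|V|\le j\Lambda$ on $\mathcal T$. By (2.3), the probability that $x_u+\sigma\mathsf N$ lies within $j\Lambda$ of $U$ is at most $2e^{-d^2/(2\sigma^2)}+h$.

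In the remaining case, every point $x_u+\sigma\mathsf N+\lambda^\alpha V(t)$ with $t\in\mathcal T$ has cost greater than $\mu$. By (2.1), the run then has conditional probability at most $e^{N(1-\mu)/2+CE}$. For large $\mu$, the event $CE>N\mu/4$ has probability at most $e^{-cN\mu}$. Integrating over $u$ completes the proof. $\square$

### 7.5 Proof of Lemma 2.6

Write $V_1=G_{a^2}-G_a$ and $V_2=G_\lambda-G_{a^2}$. By (G1) and Gaussian concentration, except with probability $CM\exp(-ca^{2-2\alpha})$,
$$\|V_2-V_2(i)\|_{C^2[i,i+1]}\le a^{\alpha-1}\quad\text{for all }i<\lambda.$$
Condition on such a $V_2$.

By the second bound in (2.1), the conditional mean of $Z_i$ equals that of $q(x+V_2(i)+V_1(i))$, up to $O(a^{\alpha-1})$. The variances of $V_1(i)$ and $G_{a^2}(t)$ have ratio $1+O(a^{-2\alpha})$. Hence the variables
$$Z_i-\int_i^{i+1}q(x+G_\lambda)$$
have conditional mean $O(a^{-c})$. They are bounded and $(a^2+1)$-dependent.

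Hoeffding's inequality on residue classes shows that their average deviates from its mean by more than $a^{-1/4}$ with probability at most $Ca^2\exp(-ca^{1/2})$. Since $a$ exceeds every power of $j$, the lemma follows. $\square$

### 7.6 Proof of Lemma 2.7

Let $Q_0=[0,T]$ and $Q_1=[T+r,\lambda]$. Define the *mismatch*
$$\mathcal M(x)=\frac1T\int_{Q_0}q(x+G_\lambda)+\frac1T\int_{Q_1}\big(1-q(x+G_\lambda)\big).$$
By Lemma 2.6, it differs from the corresponding average of marks by at most $2/j$, except with probability $2e^{-j}$.

(a) Write $J_1=J_0+D$ and $\rho=\epsilon s^\alpha$. By (G3),
$$\mathbb P(|G_\lambda|\le\rho\text{ on }Q_0\cup Q_1)\ge c(\rho\lambda^{-\alpha})^2\exp(-CT\rho^{-1/\alpha}).$$
Let $\varphi$ be a smooth step rising from $0$ to $1$ on $[0,1]$. The function
$$D\big[\varphi((t-T)/r)-\varphi((t-\lambda)/\lambda)\big]$$
equals $0$ on $Q_0$ and $D$ on $Q_1$. By (G2) and scaling, its squared Cameron–Martin norm is at most $CD^2r^{-2\alpha}\le C(\tau/r)^{2\alpha}$. Hence the tube
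$$\{|G_\lambda|\le\rho\text{ on }Q_0,\ \ |G_\lambda-D|\le\rho\text{ on }Q_1\}$$
has probability at least $e^{-\mu/2}$.

Fix a path in the tube. Choose $x'$ uniformly in $J_0$ shortened by $\rho$ at each end. The mean of $\mathcal M(x')$ is at most $\eta/(1-2\epsilon)$. By Markov's inequality, $\mathcal M(x')\le(1+5\epsilon)\eta$ for a proportion at least $\epsilon$ of the points $x'$.

By Fubini's theorem, some $x'$ satisfies this inequality with probability at least $\epsilon e^{-\mu/2}$. If the constant in $\mu$ is large, this exceeds $e^{1-\mu}+2e^{-j}$.

(b) Put $N=\lceil C\mu/\epsilon^2\rceil$, $b=T/(2N)$ and $\delta=c\epsilon b^\alpha$. Except with probability $e^{-\mu}/2$, the path $x+G_\lambda$ stays within $C\sqrt\mu\,\lambda^\alpha$ of $x$. Cover this neighborhood by consecutive cells of length $\delta$. Let $\eta_0$ and $\eta_1$ be the least means of $q$ and of $1-q$ over these cells.

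Suppose that $\eta_0>0$. On each of these cells let $\tilde q$ be $q$ divided by its mean, and put $\tilde q=1$ elsewhere. Then $q\ge\eta_0\tilde q$ on the cells. Cut $Q_0$ into $2N$ blocks of length $b$, and let $A_i$ be the mean of $\tilde q(x+G_\lambda)$ on block $i$.

Condition on $G_\lambda-G_b$. Since $\tilde q$ has mean $1$ on every cell,
$$\mathbb EA_i\ge1-C\delta b^{-\alpha}\ge1-\epsilon.$$
For $|t-t'|\le b$, the density of $(G_b(t),G_b(t'))$ at $(z,z')$ is at most
$$Cb^{-\alpha}|t-t'|^{-\alpha}\exp\big(-c(z^2+z'^2)b^{-2\alpha}\big).$$
Summing over pairs of cells and integrating in $t,t'$ gives $\mathbb EA_i^2\le C$.

The even blocks are independent, and so are the odd ones. Independent nonnegative variables satisfy
$$\mathbb P\Big(\sum(A_i-\mathbb EA_i)\le-z\Big)\le\exp\Big(-\frac{z^2}{2\sum\mathbb EA_i^2}\Big).$$
So the average of the $A_i$ is at least $1-2\epsilon$, except with probability $e^{-\mu}/2$. The same argument applies to $1-q$ on $Q_1$.

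The exceptional probabilities sum to less than $e^{1-\mu}$. Some path showing the pattern therefore avoids all of them, and for this path
$$(1-2\epsilon)(\eta_0+\eta_1)\le\mathcal M(x)\le\eta+2/j.$$
The two minimizing cells form the required transition. $\square$

### 7.7 Proof of Lemma 2.8

Let $\partial$ be the closed set of points near which $g$ is not a.e. constant. If $g(X)$ is not a.e. constant on $Q$, then almost surely the nondegenerate interval $X(Q)$ meets $\partial$. It then contains the first point of $\partial$ to the left or to the right of some rational number. There are countably many such points, so we fix one, $y$, and work on $\{y\in X(Q)\}$.

*Choice of two intervals.* For large $l_0$, Lebesgue's density theorem and a sliding argument give a rational interval of length $2^{-l_0}$ on which the mean of $g$ lies in $[1/3,2/3]$. These intervals can be taken to tend to $y$.

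Let $g_l$ be the average of $g$ over the dyadic subintervals of length $2^{-l}$ of this interval. Let $e(l,l')$ be the mean of $(g_{l'}-g_l)^2$. This quantity is additive, and $\sum_{l\ge l_0}e(l,l+1)\ge2/9$. Hence $e(l,l+1)\ge l^{-3}$ for some $l\ge l_0$.

Put $b=\lceil\sqrt{\log l}\rceil$. Let $l'$ be the first of $l+b^3,l+2b^3,\dots$ with
$$e(l',l'+b^3)<l^{-3}/b.$$
Then $l'\le l^4$. With $l''=\max(l,l'-b^4)$, we have $e(l'',l')\ge l^{-3}$.

Choose a cell of level $l''$ uniformly. Inside it choose two cells $J_0,J_1$ of level $l'$, uniformly and independently. Let $v_i$ be the mean of $g$ on $J_i$, and let $d_i$ be the variance of $g_{l'+b^3}$ on $J_i$. The mean of $(v_1-v_0)^2$ is at least $2l^{-3}$, and that of $d_0+d_1$ is at most $2l^{-3}/b$. Some pair, labelled so that $v_0<v_1$, therefore satisfies
$$(v_1-v_0)^2\ge l^{-3}+\tfrac b2(d_0+d_1).\tag{7.1}$$
We obtain a deterministic sequence of such pairs tending to $y$, with strictly increasing $l'$.

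*Choice of the window.* By Lemma 2.3, $\mathrm{occ}_Q(J_0)\ge|J_0|/l'$ for infinitely many pairs. For each of them, some dyadic interval $I^*$ of length $2^{-\lceil l'^{4/5}\rceil}$ meets $Q$ and satisfies $\mathrm{occ}_{I^*}(J_0)\ge|I^*||J_0|/l'$. Take $t^*\in I^*$ and
$$j=\lfloor(l'+b^3/2)/H(t^*)\rfloor.$$
Let $I$ be the window containing $I^*$. Then $l'\le j\le2Ll'$, $b^2\asymp\log j$ and $\kappa\asymp2^{-l'-b^3/2}$. Define $s,\tau$ by $s^\alpha=2^{-l'}/\kappa$ and $\tau^\alpha=2^{-l''}/\kappa$. They have the stated sizes. Take $v=\lfloor k(v_0+v_1)/2\rfloor$.

*The means of $q$.* Put $J=J_0/\kappa$. Write $(g(\kappa\,\cdot)-v_0)\mathbf 1_J=f_1+f_2$, where $f_1$ is obtained by averaging over $2^{b^3}$ equal cells. Their length is $\delta\asymp2^{-b^3/2}$. Let
$$\mathsf Af(x)=\frac1k\sum_{u=0}^{k-1}f(x+G_a(u/k)).$$
Jensen's inequality gives $\int\mathbb E(\mathsf Af_1)^2\,dx\le d_0|J|$.

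The function $f_2$ has mean zero on each cell, and differences between distinct samples of $G_a$ have standard deviation at least $c/k$. Expanding the square gives
$$\int\mathbb E(\mathsf Af_2)^2\,dx\le(1/k+C\delta k)|J|\le2|J|/k.$$

If the path stays in $J$ and $Z_0=1$, then $\mathsf A(f_1+f_2)>(v_1-v_0)/2$. The probability of leaving $J$, averaged over $x\in J$, is at most $Ca/|J|$. By (7.1) and $k\ge l^4$,
$$\bar q_J\le\frac{Ca}{|J|}+\frac{8(d_0+2/k)}{(v_1-v_0)^2}\le\frac Cb.$$
The same bound holds for $1-q$ on $J_1/\kappa$. Any $x_*\in J$ is thus an $(s,\tau,C/b)$-transition.

*The weight.* By Markov's inequality and the Borel–Cantelli lemma, almost surely,
$$\mathrm{occ}_I(J_0)\le2^{j/(4L)}\,\mathbb E[\mathrm{occ}_I(J_0)\mid\mathcal F_\nu]$$
for all but finitely many pairs, all $j\in[l',2Ll']$ and all windows. The density comparison of Section 7.3 and (2.3) bound the conditional expectation by $4h\,w(\{x_*\})+3h$. For our window, $\mathrm{occ}_I(J_0)\ge2^{-\alpha j-o(j)}$. Since $1-\alpha\ge1/L$, we get $w(\{x_*\})\ge2^{j/(2L)}$. $\square$

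### 7.8 Proof of Lemma 2.9

Given $G_\lambda-G_1$, the values of $G_\lambda$ at times one unit apart are independent. So the range of $G_\lambda$ over a time interval of length $m$ is shorter than $\rho$ with probability at most $(C\rho)^m$. Choose $\rho$ with $C\rho\le e^{-C_1-2}$.

At the index $\bar\alpha_2$ we have
$$
\mathbb P\big(|G_\lambda(m+1/P)-G_\lambda(m)|\ge\delta\big)\le e^{-\delta^2P^{2\bar\alpha_2}/2},\qquad\mathbb P\big(\sup_{[0,\lambda]}|G_\lambda|>m^2\big)\le Ce^{-cm^2}.
$$
Since $P^{2\bar\alpha_2}/m\to\infty$, we can fix $m$ so that both are at most $e^{-(C_1+2)m}$.

Suppose that no $\eta$ works. Take counterexamples $q^i$ with $\eta\to0$, converging in $\mathbb G$ to some $q$. By Lemma 2.2, both integrals vanish for $q$, at the index $\bar\alpha_2$, with probability at least $e^{-C_1m}$. With positive probability this happens outside the four exceptional events above.

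By (G4), $q=0$ a.e. on $G_\lambda([0,m])$ and $q=1$ a.e. on $G_\lambda([\lambda-m,\lambda])$. These intervals lie in $[-m^2,m^2]$, have length at least $\rho$, and are less than $\delta$ apart. So $q$ has a $(\rho,\delta)$-jump at the endpoint of the first that faces the second.

The integral defining a jump is affine and continuous on $\mathbb G$. Hence $q^i$ has the same jump for large $i$, a contradiction. $\square$

### 7.9 Proof of Lemma 2.10

(a) By symmetry take the sign $+$. Consider the event that $|G_1|<\rho$ on $[0,1]$, that $G_1<0$ on the first quarter and that $G_1>0$ on the last. By (G2)–(G3), its probability is at least $3p$, for some $p>0$ independent of $\alpha$.

The probability that $G_1$ has a zero in a given block is at most $CK^{-\alpha}\sqrt{\log K}$. For $\alpha$ near $\bar\alpha_2$ and $K$ large, more than $K^\zeta$ blocks therefore contain zeros with probability at most $p$. So with probability at least $2p$, we have $|G_1|<\rho$ and $\mathbf 1_{G_1>0}$ satisfies $\Sigma(K,0)$.

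Finally,
$$\mathbb E\int_0^1|q(z+G_1)-\mathbf 1_{G_1>0}|\,\mathbf 1_{|G_1|<\rho}\le C\delta.$$
By Markov's inequality, it suffices to take $\delta\le p\epsilon/(CK)$ small enough.

(b) By Lemma 2.2 and compactness of $\mathbb G$, it suffices to treat $\epsilon=0$ and $\alpha=\bar\alpha_1$, uniformly in $q$.

Let $\mathcal B_K$ be the set of levels in $G_1([0,1])$ at which at most $K^\zeta$ blocks carry local time. Take $\zeta'\in(\zeta,1-\bar\alpha_1)$. By (G4), $\mathcal L(\cdot,[0,1])=O(K^{\zeta-\zeta'})$ on $\mathcal B_K$, while this local time is positive a.e. on the range. Dominated convergence gives $\mathbb E|\mathcal B_K|\to0$.

Constant functions on $[0,1]$ belong to the Cameron–Martin space. So $G_1$ is there the sum of a nondegenerate Gaussian constant and an independent process. It follows that
$$\sup_y\mathbb P(y\in\mathcal B_K)\le C\,\mathbb E|\mathcal B_K|\to0.$$

Choose $\varrho\in(0,1)$ so that, with probability at least $1-p'/2$, we have $|G_1|\le1/\varrho$ and $|G_1([0,1/4])|\ge\varrho$. Consider the maximal open intervals on which $q=0$ a.e. Those that have length at least $\varrho$ and meet $[-1/\varrho,1/\varrho]$ have $O(\varrho^{-2})$ finite endpoints in total.

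Suppose that this event occurs and that $\Sigma(K,0)$ holds. By (G4), the path stays in the closure of one of these intervals during the first quarter, and is not confined to it during the last. It therefore hits one of the endpoints, say $y$.

Every neighborhood of $y$ meets both $\{q=0\}$ and $\{q>0\}$ in positive measure. By continuity of local time, each block carrying local time at $y$ has mean in $(0,1)$. Thus $y\in\mathcal B_K$.

The probability of $\Sigma(K,0)$ is consequently at most $p'/2+C\varrho^{-2}\mathbb E|\mathcal B_K|$. This is less than $p'$ for large $K$. $\square$
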